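# Limits of subthreshold moment analysis for neuronal populations driven by pairwise independent synaptic inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortical membrane voltages are strongly correlated across neurons and positively skewed. Becker, Baccelli and Taillefumier computed these statistics for conductance-based neurons with compound Poisson drive, and concluded that they call for correlated input spiking. In that class of drives, however, uncorrelated inputs are automatically mutually independent. Here we determine how much of the conclusion survives when the inputs are Poisson spike trains that are only pairwise independent. We work in the small-weight limit, with neurons that share an effective time constant. We call a response tame when its rescaled squared peak fluctuations are uniformly integrable. For strong coupling, we characterize all tame voltage covariances in terms of completely positive matrices. If $n$ neurons are uniformly wired to excitatory and inhibitory inputs, and any two share a fraction $f<1/2$ of them, the largest mean voltage correlation is then exactly $2f+1/(n-1)$. Independent inputs give $f$. Tameness cannot be dropped from this bound. For tame responses, either weak coupling or three-wise independence restores the value $f$. Three-wise independence still leaves the voltage skewness arbitrary, whereas four-wise independence forces it to vanish.

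## Author summary

When two neurons fluctuate together more than their shared inputs would predict, one usually infers that their inputs fire in a correlated way. This inference is exact for neurons that add their inputs linearly. We ask how far it can be trusted for conductance-based neurons, whose responses saturate. We consider synapses that are individually small but collectively strong, and voltages whose variability is not due to rare excursions. In a large, uniformly wired population, inputs with no pairwise correlation can then double the voltage correlation expected from sharing, and can do no more. With no shared inputs, two neurons can be perfectly correlated, but the mean correlation of three cannot exceed one half.

## Introduction

Intracellular recordings from neighboring cortical neurons show voltage correlations of about $0.6$–$0.8$ during spontaneous activity, together with a marked positive skewness (see the review in [1]). Becker et al. [2] argued that the size of these fluctuations requires input synchrony, unless a neuron is driven by a few large synapses. Becker, Baccelli and Taillefumier [1] then derived all mixed voltage moments for compound Poisson drives and obtained two further arguments for synchrony. First, independent inputs yield a voltage correlation equal to the fraction $f$ of shared inputs, and anatomical estimates of $f$ do not exceed $0.3$. Second, independent inputs yield too little skewness. In the small-weight approximation, their formulas express the covariance through pairwise spiking correlations, and the third moment through correlations of order at most three.

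These formulas rest on a special feature of the drive. In a compound Poisson model, spiking correlations are instantaneous and nonnegative, a limitation stressed in [1]. Inputs with zero pairwise correlations are therefore mutually independent. Experiments mostly test pairs of spike trains, so it matters whether the two arguments remain valid when independence is only known for pairs.

Several earlier studies bear on this question. For linear neurons, the effect of pooling and sharing is fixed by second-order input statistics [3], and correlations between excitation and inhibition can cancel the effect of shared inputs [4]. Kuhn, Aertsen and Rotter [5] showed that ensembles with identical pairwise correlations can elicit different firing rates. We take from them the idea that large spike clusters are partly wasted on a nonlinear neuron. Reimer et al. [6] inferred higher-order correlations from voltage cumulants, assuming linear integration and compound Poisson drive. Recent simulations support the variance argument of [2] in recurrent networks [7]. We know of no earlier description of the voltage covariances that uncorrelated inputs can produce in conductance-based neurons.

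We give such a description in the small-weight limit, for neurons with a common effective time constant. Our first main result identifies the exact range of the covariance for tame responses under strong coupling. It implies that the correlation $f$ of [1] must be replaced by the sharp bound $2f+1/(n-1)$. Our second main result identifies the order of independence at which the asynchronous predictions of [1] are restored. For tame responses under strong coupling, this order is three for the covariance and four for the vanishing of the skewness. Each is one more than the order of the correlations appearing in the corresponding formula.

Technically, we use the accumulated conductance as a clock, which makes the voltage equation linear. This shows that a tame neuron follows its linear approximation except on rare events. Spike counts cannot fall far below their mean, so these events can only hide a completely positive part of the input covariance. Conversely, we hide any admissible part by building spike trains from counts with prescribed moments. The reduction of limited independence to a moment problem is standard [8], and the failure of the central limit theorem under pairwise independence is classical [9].

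Our results are asymptotic and concern feedforward populations. In all our examples the voltage variance is of the order of the synaptic weight, so they do not contradict the variance argument of [2].

## Methods

### Conductance-based population model

We use the model of [1,2] with instantaneous synapses and no injected current. There are $n$ neurons, and time is measured in units of their common passive time constant. The reversal potentials satisfy $V_{\rm i}<0<V_{\rm e}$, and we set $\Delta=V_{\rm e}-V_{\rm i}$. Between input spikes, $\dot V_a=-V_a$. When spikes with total weights $W_{\rm e}$ and $W_{\rm i}$ arrive together, the voltage follows the Marcus rule

$$V_a\mapsto V_a+\big(1-e^{-(W_{\rm e}+W_{\rm i})}\big)\left(\frac{W_{\rm e}V_{\rm e}+W_{\rm i}V_{\rm i}}{W_{\rm e}+W_{\rm i}}-V_a\right).\tag{1}$$

We always consider the stationary, right-continuous solution, which lies in $[V_{\rm i},V_{\rm e}]$.

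The inputs form finitely many disjoint pools. Pool $p$ contains $K_p$ inputs with rate $r_p$ and reversal potential $R_p\in\{V_{\rm e},V_{\rm i}\}$. Each of them acts on neuron $a$ with weight $\eta w_{ap}\ge0$. Every neuron is contacted by at least one pool.

### Small-weight limit and coupling regimes

We let $\eta\to0$ along a sequence, with $n$, the numbers $w_{ap}$ and the numbers $\Lambda_p=\eta K_pr_p>0$ held fixed. We distinguish two regimes.

- The coupling is *weak* if the rates $r_p$ are fixed, so that $\eta K_p$ is constant. This is the scaling behind the estimate $Kw\simeq1$ of [1].
- The coupling is *strong* if $\eta K_p\to\infty$ for all $p$. This includes weights of order $1/\sqrt K$, with rates scaled to keep the mean conductance finite.

Throughout, we assume that the inverse effective time constant $\lambda=1+\sum_pw_{ap}\Lambda_p$ is the same for all neurons. We define

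$$m_a=\frac1\lambda\sum_pw_{ap}\Lambda_pR_p,\qquad x_a=V_a-m_a,\qquad H_{ap}=w_{ap}(R_p-m_a),\qquad U_{ap}=H_{ap}\sqrt{\frac{\Lambda_p}{2\lambda}}.$$

Excitatory columns of $U$ are nonnegative and inhibitory columns are nonpositive. For mutually independent inputs, the small-weight formula of [1] reads

$$\eta^{-1}\operatorname{Cov}(V)\longrightarrow M^0=UU^{\mathsf T}.\tag{2}$$

### Limited independence and tame responses

We say that the inputs are *$k$-wise independent* if they are jointly stationary and any $k$ of them are independent Poisson processes on the whole time axis. All spiking correlations of order $2,\dots,k$ between distinct inputs then vanish, at every lag and on every timescale.

We say that the response is *tame* if the variables

$$\eta^{-1}\max_a\sup_{0\le t\le1}x_a(t)^2\tag{3}$$

are uniformly integrable as $\eta\to0$. For instance, it suffices that the peak deviation over one time constant has fourth moment $O(\eta^2)$. Tameness excludes variances carried by excursions of vanishing probability. Mutually independent inputs give a tame response (S1 Appendix).

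### Uniform wiring

The *uniform wiring* with fan-out $d$ has one excitatory pool $({\rm e},A)$ and one inhibitory pool $({\rm i},A)$ for each set $A$ of $d$ neurons. These two pools contact exactly the neurons in $A$, and their weights and values of $\Lambda_p$ depend only on their type. The corresponding columns of $U$ are

$$u\sqrt q\,\mathbf 1_A\qquad\text{and}\qquad-u\sqrt{1-q}\,\mathbf 1_A .$$

Here $u>0$, and $q\in(0,1)$ is the share of variance due to excitation, as in [1]. Any two neurons share the fraction

$$f=\frac{d-1}{n-1}\tag{4}$$

of their inputs, and Eq. (2) predicts the voltage correlation $f$.

### Binned input model

Most of our examples use the following construction. We cut time into bins of length $\delta=\eta^{1/4}$, with a uniformly random offset, and set

$$\pi_p=1-e^{-r_p\delta},\qquad\mu_p=K_p\pi_p,\qquad\sigma_p^2=\mu_p(1-\pi_p).$$

In both coupling regimes, $\mu_p\sim\sigma_p^2\sim\Lambda_p\delta/\eta$. Independently in each bin, we draw a vector of integers $0\le L_p\le K_p$. In each pool we then activate a uniformly chosen set of $L_p$ inputs. Each active input independently emits a Poisson train conditioned to be nonempty, and the other inputs are silent. Almost surely, no two spikes coincide.

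The probability that $j$ given inputs are all active is the expectation of a polynomial of degree $j$ in $L$. Suppose that the mixed moments of $L$ up to order $k$ are those of independent binomial variables with parameters $(K_p,\pi_p)$. Then any $k$ activity indicators are independent, with means $\pi_p$. Hence any $k$ trains are independent Poisson processes given the offset, and therefore unconditionally.

## Results

### Range of the voltage covariance

A matrix is *completely positive* if it is a finite sum of matrices $cc^{\mathsf T}$, where the vectors $c$ have nonnegative entries. These matrices form a closed convex cone [10]. We set

$$\mathcal M=\big\{U(I-C)U^{\mathsf T}:\ C\text{ completely positive},\ I-C\text{ positive semidefinite}\big\}.\tag{5}$$

**Theorem 1.**

*(a) For pairwise independent inputs with a tame response, every limit point of $\eta^{-1}\operatorname{Cov}(V)$ belongs to $\mathcal M$.*

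*(b) Under strong coupling, every matrix in $\mathcal M$ is the limit of $\eta^{-1}\operatorname{Cov}(V)$ for some pairwise independent binned inputs with a tame response.*

Part (a) is proved in S2 Appendix, and part (b) in S3 and S4 Appendices.

The matrix $C$ is the part of the input covariance carried by rare, very large volleys of spikes. A volley moves the voltage by at most $\Delta$, so its contribution to the voltage covariance is negligible. The rest of the time, the pools fluctuate with covariance $I-C$, and this is what the neurons register. The two parts add up to the covariance of independent inputs. The effect is absent for current-based neurons, whose voltage is linear in the input.

### Impact of shared inputs on voltage correlation

For a limit covariance $M$ with positive diagonal and $n\ge2$, let $\bar\rho$ be the average of $M_{ab}/\sqrt{M_{aa}M_{bb}}$ over pairs $a\ne b$.

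**Theorem 2.** *Suppose that each input contacts at most $d$ neurons, and define $f$ by Eq. (4).*

*(a) For pairwise independent inputs with a tame response, every limit covariance with positive diagonal satisfies*

$$\bar\rho\le2f+\frac1{n-1}.\tag{6}$$

*If the inputs are all excitatory, or all inhibitory, then $\bar\rho\le f$.*

*(b) For the uniform wiring with $f<1/2$ and strong coupling, there are pairwise independent inputs with a tame response for which every pair of neurons has limit correlation $2f+1/(n-1)$. Each limit variance is $2q(1-q)$ times its value for independent inputs. No larger common variance is compatible with equality in Eq. (6).*

*(c) If moreover $\eta^{5/4}K_p\to\infty$ for all $p$, the inputs in (b) can be chosen to give all neurons any prescribed positive limit skewness.*

The proof is in S5 Appendix. The factor two arises because $I-C$ has nonpositive off-diagonal entries. Such a covariance splits into modes that involve at most two pools, one rising while the other falls. The best choice raises the excitation of $d$ neurons and lowers the inhibition of $d$ others, which acts like a single input with fan-out $2d$.

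Part (a) needs neither Poisson statistics nor independence. Its proof covers tame responses to all jointly stationary inputs whose pooled spike counts have uniformly bounded Fano factors and are nonpositively correlated across pools.

### Validity of the asynchronous formulas

The next result, proved in S6 Appendix, extends Eq. (2) beyond compound Poisson drives.

**Theorem 3.** *Eq. (2) holds in each of the following cases:*

*(i) the inputs are pairwise independent, the coupling is weak and the response is tame;*

*(ii) the inputs are three-wise independent and the response is tame;*

*(iii) the inputs are four-wise independent.*

*In case (iii), the skewness of every voltage tends to zero.*

### Voltage skewness

For three-wise independent inputs, every correlation coefficient in the third-moment formula of [1] takes its asynchronous value, and that formula predicts a vanishing skewness. Nevertheless, the skewness is unconstrained.

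**Theorem 4.** *Consider one neuron with one excitatory pool and one inhibitory pool, under weak or strong coupling. For every real number $s$, there are three-wise independent binned inputs with a tame response whose voltage skewness tends to $s$.*

By Theorem 3, the variance in this example has its asynchronous limit. Positive skewness is produced by brief dips in inhibition, whose third cumulant is cancelled in the input by rare volleys. The proof is in S7 Appendix.

### Responses that are not tame

Tameness cannot be removed from Theorems 1(a), 2(a) and 3(i).

**Theorem 5.** *Consider a uniform wiring with $m_a\ne0$, and let $\varepsilon>0$. For sufficiently small fixed rates, there are pairwise independent inputs for which the voltage variances are of exact order $\eta$ and all voltage correlations exceed $1-\varepsilon$ for small $\eta$.*

This holds even without shared inputs. The correlation is carried by collective silences that occupy a fraction of time of order $\eta$, so a recording of fixed duration would typically miss it. The proof is in S8 Appendix.

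## Discussion

### Inferring spiking correlations from voltage recordings

For tame responses under weak coupling, Theorem 3 supports the covariance argument of [1] well beyond the class of drives for which it was derived. Under strong coupling, that argument loses a factor of two. With uniform wiring and $f=0.3$, pairwise independent inputs produce a correlation of $0.7$ among eleven neurons, and more than $0.6$ in arbitrarily large populations. By Eq. (6), they cannot produce a tame correlation of $0.8$ in these populations.

The number of recorded cells also matters. Without shared inputs, the sharp bound is $1/(n-1)$. Thus no value of the correlation in a single pair establishes pairwise spiking correlations. For three such neurons with tame responses and variances of order $\eta$, a mean correlation above $1/2$ rules out pairwise independent inputs. Skewness gives weaker evidence: by Theorems 3 and 4, it only establishes a dependence among some four inputs.

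### Biophysical relevance and limitations

Our examples delimit what voltage moments imply, and we do not propose them as models of cortex. They contain rare volleys, which are a form of synchrony that no pairwise statistic detects. The doubling also requires excitation and inhibition to be negatively correlated outside the volleys, whereas paired recordings report positive correlations [11]. Finally, we take $\eta\to0$ at fixed wiring and give no error bounds at physiological weights. The range of the covariance for unequal effective time constants remains open.

## Supporting information

We write $\|\cdot\|_k$ for the $L^k$ norm and $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$. Implied constants may depend on all fixed parameters. Voltages without a time argument are taken at time $0$.

### S1 Appendix. Conductance time and linearization

Let $Z_p(t)$ be $\eta$ times the number of spikes of pool $p$ in $(-t,0]$. Set

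$$\tilde Z_p(t)=Z_p(t)-\Lambda_pt,\qquad G_a(t)=t+\sum_pw_{ap}Z_p(t),$$

$$J_a(t)=-m_at+\sum_pH_{ap}Z_p(t)=\sum_pH_{ap}\tilde Z_p(t).$$

Pairwise independence gives $\mathbb E\tilde Z_p(s)\tilde Z_{p'}(t)=\eta\Lambda_p\min(s,t)\mathbf 1_{\{p=p'\}}$. The linearization below and S2 Appendix only use joint stationarity and the bound

$$\mathbb E\tilde Z_p(t)^2\le\Gamma\eta t\quad\text{for all }t\ge0,\tag{7}$$

for some constant $\Gamma$. Define

$$\xi_p=\sqrt{\frac{2\lambda}{\Lambda_p}}\int_0^\infty\lambda e^{-\lambda t}\tilde Z_p(t)\,dt,\qquad y_a=(U\xi)_a=\int_0^\infty\lambda e^{-\lambda t}J_a(t)\,dt.$$

Since $Z_p\ge0$, we have $\xi_p\ge-\sqrt{2\Lambda_p/\lambda}$. Under pairwise independence, $\mathbb E\xi\xi^{\mathsf T}=\eta I$.

*Pathwise identities.* Fix a neuron and drop its index. Fill in the jumps of the curve $(G(t),J(t))$ by line segments. This gives the graph of a function $F$ on $[0,\infty)$, with $F(0)=0$ and $|F'|\le\Delta$. By Eq. (1), the voltage extends to a function $X$ with $X(G(t))=x(-t)$ and $X'=X-F'$. This function is monotone across each filled jump. Integrating the equation gives

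$$|J(t)|\le(2+G(t))\sup_{[-t,0]}|x|.\tag{8}$$

Solving it gives $x(0)=Yx(-t)+D$, where

$$Y=e^{-G(t)},\qquad D=\int_0^{G(t)}e^{-\theta}F'(\theta)\,d\theta=YJ(t)+\int_0^{G(t)}e^{-\theta}F(\theta)\,d\theta .$$

Hence, with $J^*=\sup_{s\le t}|J(s)|$,

$$|D|\le\min(\Delta,J^*),\qquad|D-J(t)|\le2G(t)J^*.\tag{9}$$

Letting $t\to\infty$ yields $x=\int_0^\infty\lambda e^{-\lambda t}F(\lambda t)\,dt$. Since $J(t)=F(G(t))$,

$$|x-y|\le\int_0^\infty\lambda e^{-\lambda t}|F(\lambda t)-J(t)|\,dt\le\Delta\int_0^\infty\lambda e^{-\lambda t}|G(t)-\lambda t|\,dt.\tag{10}$$

In particular, Eq. (7) implies $\|x\|_2=O(\sqrt\eta)$. For mutually independent inputs, Eq. (10) also gives $\|x\|_4=O(\sqrt\eta)$. Eq. (9) and Doob's inequality extend this bound to $\sup_{[0,1]}|x|$, so these inputs give a tame response.

*Linearization.* We claim that

$$\|x-y\|_1=o(\sqrt\eta).\tag{11}$$

Fix $t>0$ and let $\ell=\eta^{2/5}$. By Eq. (7), $G(t-\ell)\le\lambda t\le G(t+\ell)$ with probability tending to one. On that event,

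$$|F(\lambda t)-J(t)|\le\sum_p|H_p|\sup_{|s-t|\le\ell}|\tilde Z_p(s)-\tilde Z_p(t)|.$$

Cover $[t-\ell,t+\ell]$ by a grid of $O(\eta^{-1/5})$ points with mesh at most $\eta^{3/5}$. By stationarity and Eq. (7), the maximum over the grid has second moment $O(\eta^{-1/5}\eta\ell)=O(\eta^{6/5})$. Since $Z_p$ is nondecreasing, the supremum exceeds this maximum by at most $\Lambda_p\eta^{3/5}$.

Thus $\eta^{-1/2}|F(\lambda t)-J(t)|$ tends to zero in probability. Its $L^2$ norm is $O(\sqrt t)$ uniformly in $\eta$, so it tends to zero in $L^1$. Dominated convergence in Eq. (10) proves Eq. (11). It follows that $\mathbb Ex=o(\sqrt\eta)$.

### S2 Appendix. Proof of Theorem 1(a)

*An exceptional event.* Let $Q=\max_a\sup_{t\ge0}e^{-\lambda t/2}|x_a(-t)|$. Then $Q^2/\eta\le\sum_{j\ge0}e^{-\lambda j}T_j$, where each $T_j$ has the law of the variable in Eq. (3). So $Q^2/\eta$ is uniformly integrable. For fixed $\varepsilon>0$, this gives

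$$\mathbb P[Q>\varepsilon]\le\varepsilon^{-2}\,\mathbb E[Q^2;Q>\varepsilon]=o(\eta).$$

A diagonal argument provides $\varepsilon_\eta\to0$ such that $\Omega=\{Q\le\varepsilon_\eta\}$ satisfies $\mathbb P[\Omega^c]=o(\eta)$.

*Linear response on $\Omega$.* By Eq. (8), $|y_a|\le Q(8+\chi_a)$, where

$$\chi_a=\int_0^\infty\lambda e^{-\lambda t/2}|G_a(t)-\lambda t|\,dt,\qquad\|\chi_a\|_2=O(\sqrt\eta).$$

Since $|x_a|\le Q$,

$$|x_a-y_a|\mathbf 1_\Omega\le\min(|x_a-y_a|,9Q)+\varepsilon_\eta\chi_a.$$

Divided by $\sqrt\eta$, the first term tends to zero in probability by Eq. (11), and its square is uniformly integrable. Both terms are therefore $o(\sqrt\eta)$ in $L^2$. Moreover, $\mathbb E[x_a^2;\Omega^c]\le\Delta^2\mathbb P[\Omega^c]=o(\eta)$. Hence $\|x_a-y_a\mathbf 1_\Omega\|_2=o(\sqrt\eta)$, and

$$\operatorname{Cov}(V)=U\,\mathbb E[\xi\xi^{\mathsf T};\Omega]\,U^{\mathsf T}+o(\eta).$$

*Complete positivity.* Pass to a subsequence along which the limits

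$$\Sigma=\lim\eta^{-1}\mathbb E[\xi\xi^{\mathsf T};\Omega],\qquad C=\lim\eta^{-1}\mathbb E[\xi\xi^{\mathsf T};\Omega^c]\tag{12}$$

exist. The limit covariance is $U\Sigma U^{\mathsf T}$, and $\Sigma$ is positive semidefinite. The negative parts $\xi_p^-$ are bounded, so $\|\xi_p^-\mathbf 1_{\Omega^c}\|_2=o(\sqrt\eta)$. We may therefore replace $\xi$ by its positive part in the definition of $C$. The completely positive cone is closed and convex, so it contains $C$. Pairwise independence gives $\Sigma+C=I$. ∎

If we only assume Eq. (7) and $\mathbb E\tilde Z_p(s)\tilde Z_{p'}(t)\le0$ for $p\ne p'$, then $\Sigma+C$ has nonpositive off-diagonal entries, and hence so does $\Sigma$. This is all that Theorem 2(a) will require.

### S3 Appendix. Voltage moments for binned inputs

Consider pairwise independent binned inputs under weak or strong coupling, and set $\zeta_p=\eta(L_p-\mu_p)$. Suppose that, when $L$ is drawn, each bin is labeled as a *volley* or as *ordinary*, with two properties.

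- A volley has probability $O(\beta\delta)$, where $\beta=o(\eta)$.
- In ordinary bins, $|\zeta|=O(\sqrt\eta)$ always, and $|\zeta|=O(\delta\sqrt\eta)$ outside an event of probability $O(\delta)$.

Let $x_a\mapsto Y_ax_a+D_a$ be the action of one bin, as in S1 Appendix.

**Lemma.** *The response is tame, and*

$$\mathbb Ex_ax_b=\frac{\mathbb E[(H\zeta)_a(H\zeta)_b;\text{ordinary}]}{2\lambda\delta}+o(\eta).\tag{13}$$

*If $\beta=O(\eta^{3/2})$, then also*

$$\mathbb Ex_a^3=\frac{\mathbb E[(H\zeta)_a^3;\text{ordinary}]+\mathbb E[D_a^3;\text{volley}]}{3\lambda\delta}+o(\eta^{3/2}).\tag{14}$$

Since $\mathbb Ex_a=o(\sqrt\eta)$, these formulas also give the centered moments.

*Step 1: one bin.* Condition on $L$ in an ordinary bin, and place the time origin at its right end. Until we average over $L$, error terms are meant in every fixed conditional $L^k$ norm.

We have $L_p=O(\delta/\eta)$. An active input emits a number of spikes with mean $\gamma_p=r_p\delta/\pi_p=1+O(\delta)$ and with absolute central moments $O(\delta)$. Note that $\eta\gamma_p\mu_p=\Lambda_p\delta$. Rosenthal's inequality [12] bounds the $L^k$ norm ($k\ge2$) of a sum of independent centered variables $X_j$ by a constant times $(\sum\mathbb EX_j^2)^{1/2}+(\sum\mathbb E|X_j|^k)^{1/k}$. It gives

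$$\tilde Z_p(\delta)=\gamma_p\zeta_p+O(\delta\sqrt\eta),$$

with a centered error.

Given their number $N$, the spike times of a pool are independent and uniform. Their counting function deviates from its mean by more than $z\sqrt N$ somewhere in the bin with probability at most $2e^{-2z^2}$ [13]. Hence $J_a^*=O(|\zeta|+\sqrt{\eta\delta})$. Since $\sqrt\eta=\delta^2$, we also have $G_a(\delta)=\lambda\delta+O(\delta^2)$. Eq. (9) now yields

$$Y_a=1-\lambda\delta+O(\delta^2),\qquad D_a=(H\zeta)_a+O(\delta\sqrt\eta),$$

$$\mathbb E[D_a\mid L]=(H\zeta)_a+O\big(\delta|\zeta|+\delta^{3/2}\sqrt\eta\big).$$

We now average over $L$. Pairwise independence gives $\mathbb E\zeta=0$ and $\mathbb E|\zeta|^2=O(\eta\delta)$. By the Cauchy–Schwarz inequality,

$$\mathbb E[\zeta;\text{ordinary}]=-\mathbb E[\zeta;\text{volley}]=o(\eta\delta).$$

Also, $\mathbb E[|\zeta|^k;\text{ordinary}]=O(\delta\eta^{k/2})$ for $k\ge1$. In volleys we use $0\le Y_a\le1$ and $|D_a|\le\Delta$. For fixed $k\ge1$ and $j\ge0$, we obtain

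$$\mathbb E[1-Y_{a_1}\cdots Y_{a_k}]\sim k\lambda\delta,\qquad\mathbb E[Y_a^jD_b]=o(\delta\sqrt\eta),\qquad\mathbb E|D_a|^k=O(\delta\eta^{k/2}+\beta\delta).\tag{15}$$

On ordinary bins, replacing $D$ by $H\zeta$ changes moments of order $k=2,3$ by $O(\delta^2\eta^{k/2})$.

*Step 2: fixed point.* We follow the fixed-point method of [1]. At bin ends, the vector $(x_a)$ has the law of $(Y_ax_a+D_a)$, with $(Y,D)$ independent of $x$. Thus

$$\begin{aligned}
\mathbb E[1-Y_a]\,\mathbb Ex_a&=\mathbb ED_a,\\
\mathbb E[1-Y_aY_b]\,\mathbb Ex_ax_b&=\mathbb ED_aD_b+\mathbb Ex_a\,\mathbb EY_aD_b+\mathbb Ex_b\,\mathbb EY_bD_a,\\
\mathbb E[1-Y_a^3]\,\mathbb Ex_a^3&=\mathbb ED_a^3+3\,\mathbb Ex_a\,\mathbb EY_aD_a^2+3\,\mathbb Ex_a^2\,\mathbb EY_a^2D_a.
\end{aligned}$$

With Eq. (15), the first line gives $\mathbb Ex_a=o(\sqrt\eta)$. The other two then give Eqs. (13) and (14) at bin ends.

Next apply the inequality $|v+z|^3\le|v|^3+3v|v|z+3|v|z^2+|z|^3$ with $v=Y_ax_a$ and $z=D_a$. When $\beta=O(\eta^{3/2})$, it gives $\mathbb E[1-Y_a^3]\,\mathbb E|x_a|^3=O(\delta\eta^{3/2})$. Hence $\|x_a\|_3=O(\sqrt\eta)$ in that case.

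*Step 3: typical times.* Let $t_0$ be the left end of the bin containing $0$. If that bin is ordinary, Eq. (9) gives

$$|x_a(0)-x_a(t_0)|\le(1-Y_a)|x_a(t_0)|+2J_a^*.$$

Otherwise the difference is at most $\Delta$. It is therefore $o(\sqrt\eta)$ in $L^2$, and also in $L^3$ when $\beta=O(\eta^{3/2})$. This proves Eqs. (13) and (14).

*Step 4: tameness.* Replace every volley by an independent ordinary bin, and call the resulting response $\hat x$. Eq. (15) holds for these bins without the term $\beta\delta$, so Step 2 gives $\|\hat x_a(t_0)\|_3=O(\sqrt\eta)$. By Eq. (9),

$$\sup_{[0,1]}|\hat x_a|\le|\hat x_a(t_0)|+\sum|J_a(\delta)|+4\max J_a^*,$$

where the sum and the maximum run over $\lceil1/\delta\rceil+1$ independent ordinary bins. In such a bin, $\mathbb E|J_a(\delta)|^k=O(\delta\eta^{k/2})$ for $k=1,2,3$, and $\mathbb E(J_a^*)^3=O(\delta\eta^{3/2})$. So the supremum is $O(\sqrt\eta)$ in $L^3$.

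The difference $|x_a-\hat x_a|$ is at most $\Delta$, and outside volleys it contracts at rate at least one. Therefore

$$\mathbb E\sup_{[0,1]}|x_a-\hat x_a|^2\le\Delta^2\,\mathbb E\sum_{\text{volleys }B}e^{-2\operatorname{dist}(B,[0,1])}=O(\beta)=o(\eta).$$

These two bounds prove tameness. ∎

### S4 Appendix. Proof of Theorem 1(b)

Write $C=\sum_jc_jc_j^{\mathsf T}$ with $c_j\ge0$, and $I-C=\sum_js_js_j^{\mathsf T}$. Let $N$ be the total number of these vectors. Fix $\nu>0$, and set

$$\beta=\frac{4\max_p\Lambda_p}{\eta\,(\min_pK_p)^2}.$$

Strong coupling gives $\beta=o(\eta)$.

In each bin, choose one of the $N$ vectors uniformly and call it $v$. Set $\theta=N\nu\delta$ if it is one of the $s_j$, and $\theta=N\beta\delta$ if it is one of the $c_j$. Draw a Bernoulli variable $b$ with mean $\theta$, and let

$$L_p^0=\mu_p+\sqrt{N(\sigma_p^2-1)}\;v_p\,\frac{b-\theta}{\sqrt{\theta(1-\theta)}}.$$

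The matrices $vv^{\mathsf T}$ sum to $I$, so $L^0$ has mean $\mu$ and covariance $\operatorname{diag}(\sigma_p^2-1)$.

Independently across pools, round $L_p^0$ to a neighboring integer without bias. Then add a symmetric $\{-1,0,1\}$-valued variable chosen so that the total conditional variance is one. The result $L$ has mean $\mu$ and covariance $\operatorname{diag}(\sigma_p^2)$ exactly, and $|L_p-L_p^0|\le2$.

Call the bin a volley if $v$ is one of the $c_j$ and $b=1$. Since $c_{jp}\le1$ and $\sigma_p^2\le\Lambda_p\delta/\eta$, a volley has

$$0\le L_p^0-\mu_p\le\sqrt{\Lambda_p/(\eta\beta)}\le K_p/2.$$

In other bins, $|L_p^0-\mu_p|=O(\eta^{-1/2})=o(\mu_p)$. As $\mu_p=o(K_p)$, we have $0\le L_p\le K_p$ for small $\eta$. The binned inputs are thus well defined and pairwise independent.

If $b=0$, then $|\zeta|=O(\delta\sqrt\eta)$. The event that $s_j$ is chosen and $b=1$ has probability $\nu\delta$, and on it

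$$H\zeta=\sqrt{2\lambda\eta/\nu}\;Us_j+o(\sqrt\eta).$$

The Lemma applies. The response is tame, and Eq. (13) gives the limit covariance $\sum_jUs_js_j^{\mathsf T}U^{\mathsf T}=U(I-C)U^{\mathsf T}$. ∎

If $\eta^{5/4}\min_pK_p\to\infty$, then $\beta=o(\eta^{3/2})$, and Eq. (14) gives

$$\eta^{-3/2}\,\mathbb Ex_a^3\longrightarrow\frac23\sqrt{\frac{2\lambda}{\nu}}\sum_j(Us_j)_a^3.\tag{16}$$

### S5 Appendix. Proof of Theorem 2

*Upper bounds.* By S2 Appendix, $M=U\Sigma U^{\mathsf T}$, where $\Sigma$ is positive semidefinite with nonpositive off-diagonal entries. We use a known decomposition of such matrices [14]. The Perron–Frobenius theorem, applied to each irreducible block, gives a vector $z$ with positive entries such that $\Sigma z\ge0$. With $e_p$ the coordinate vectors, comparing entries shows that

$$\Sigma=\sum_{p<p'}|\Sigma_{pp'}|z_pz_{p'}\Big(\frac{e_p}{z_p}-\frac{e_{p'}}{z_{p'}}\Big)\Big(\frac{e_p}{z_p}-\frac{e_{p'}}{z_{p'}}\Big)^{\mathsf T}+\sum_p\frac{(\Sigma z)_p}{z_p}e_pe_p^{\mathsf T}.$$

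Thus $\Sigma=\sum_js_js_j^{\mathsf T}$, where each $s_j$ has at most one positive entry and at most one negative entry.

The correlation matrix is $\sum_jv_jv_j^{\mathsf T}$, with $v_{ja}=(Us_j)_a/\sqrt{M_{aa}}$. Each $v_j$ has at most $2d$ nonzero entries. By the Cauchy–Schwarz inequality,

$$n+n(n-1)\bar\rho=\sum_j\Big(\sum_av_{ja}\Big)^2\le2d\sum_j|v_j|^2=2dn.\tag{17}$$

Hence $\bar\rho\le(2d-1)/(n-1)$, which is Eq. (6).

If all pools have the same type, each $v_j$ has at most $d$ positive entries and at most $d$ negative entries. Then $(\sum_av_{ja})^2\le d|v_j|^2$, which gives $\bar\rho\le f$.

*Equality.* The condition $f<1/2$ means $n\ge2d$. Let $k=\binom{n-d}{d}$. For each ordered pair of disjoint $d$-sets $A,B$, define

$$c_{AB}=\frac{\sqrt q\,e_{{\rm e},A}+\sqrt{1-q}\,e_{{\rm i},B}}{\sqrt k},\qquad s_{AB}=\frac{\sqrt{1-q}\,e_{{\rm e},A}-\sqrt q\,e_{{\rm i},B}}{\sqrt k}.$$

Each pool occurs in $k$ pairs, so $\sum(c_{AB}c_{AB}^{\mathsf T}+s_{AB}s_{AB}^{\mathsf T})=I$. We use these vectors in S4 Appendix. We have

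$$Us_{AB}=u\sqrt{q(1-q)/k}\;\mathbf 1_{A\cup B},$$

and $A\cup B$ runs equally often over all sets of size $2d$. Every pair of neurons therefore has correlation $(2d-1)/(n-1)$. Each neuron lies in $A\cup B$ for $2k\binom{n-1}{d-1}$ pairs, whereas $M^0_{aa}=u^2\binom{n-1}{d-1}$. So $M_{aa}=2q(1-q)M^0_{aa}$.

*Optimal variance.* Suppose that all $M_{aa}$ are equal and that Eq. (17) is an equality. Every nonzero $v_j$ is then constant on a set of size $2d$, which forces $s_j$ to be a multiple of some $s_{AB}$. So there are $t_{AB}\ge0$ with

$$M=\sum t_{AB}\,Us_{AB}s_{AB}^{\mathsf T}U^{\mathsf T},\qquad\sum t_{AB}\,s_{AB}s_{AB}^{\mathsf T}\preceq\Sigma\preceq I.$$

Test the last inequality on the vector with entries $\sqrt{1-q}$ on excitatory pools and $-\sqrt q$ on inhibitory pools. This gives $\sum t_{AB}\le k\binom nd$, which is the number of pairs $(A,B)$. The trace of $M$ is therefore at most that of our example.

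*Skewness.* In our example, the sum in Eq. (16) is positive and the same for all neurons, while the limit covariance does not depend on $\nu$. Varying $\nu$ gives every positive skewness. ∎

### S6 Appendix. Proof of Theorem 3

In cases (i) and (ii), it suffices to show that $\mathbb E[\xi_p^2;\Omega^c]=o(\eta)$, since then $C=0$ in Eq. (12).

(i) Up to a fixed factor, $\xi_p=\eta\sum_{k=1}^{K_p}(\psi_k-\mathbb E\psi_k)$, where $\psi_k$ is the sum of $e^{\lambda t}$ over the spike times $t\le0$ of input $k$. The $\psi_k$ are pairwise independent, with a square-integrable law that does not depend on $\eta$.

Split each $\psi_k$ according to whether it exceeds a level $z$, and center both parts. The lower parts contribute a variable bounded by $\eta K_pz=O(z)$, whose second moment on $\Omega^c$ is $o(\eta)$. The upper parts contribute a variable with second moment at most $\eta^2K_p\mathbb E[\psi_1^2;\psi_1>z]$. Divide by $\eta$, let $\eta\to0$, and then let $z\to\infty$.

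(ii) The third moment of $\xi_p$ is the same as for independent inputs, namely $O(\eta^2)$. Since $\xi_p^-$ is bounded,

$$\mathbb E|\xi_p|^3=\mathbb E\xi_p^3+2\,\mathbb E(\xi_p^-)^3=O(\eta).$$

Hölder's inequality gives $\mathbb E[\xi_p^2;\Omega^c]\le(\mathbb E|\xi_p|^3)^{2/3}\,\mathbb P[\Omega^c]^{1/3}=o(\eta)$.

(iii) Here $\mathbb E\tilde Z_p(t)^4=3\eta^2\Lambda_p^2t^2+\eta^3\Lambda_pt$. By Eq. (10), $\|y_a\|_4$ and $\|x_a-y_a\|_4$ are $O(\sqrt\eta)$. Interpolating with Eq. (11) gives $\|x_a-y_a\|_3=o(\sqrt\eta)$. Both conclusions follow from $\mathbb Eyy^{\mathsf T}=\eta M^0$ and $\mathbb Ey_a^3=O(\eta^2)$. ∎

### S7 Appendix. Proof of Theorem 4

We draw the counts of the two pools independently. For each pool, we construct a law on four integers that has the first three binomial moments, as in the discrete moment problem [8,15].

*The count law.* Drop the pool index. Let $X$ be a binomial variable with parameters $(K,\pi)$ minus its mean $\mu$, so that $|\mathbb EX^3|\le\sigma^2$. Fix $\nu>0$, and choose $j\sim\sqrt{\Lambda/(\nu\eta)}$ such that $\mu-j$ is an integer. Then $\sigma^2\sim\nu\delta j^2$ and $j=o(\mu)$. Set $k=K-\mu\sim K$ and

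$$t=\frac{\mathbb E[(X+j)(k-X)X]}{\mathbb E[(X+j)(k-X)]}=\frac{(k-j)\sigma^2-\mathbb EX^3}{jk-\sigma^2}\sim\nu\delta j.$$

Choose $t_1\le t<t_2=t_1+1$ such that $\mu+t_1$ is an integer.

To each of the nodes $-j,t_1,t_2,k$, assign the expectation at $X$ of its cubic Lagrange basis polynomial. These weights reproduce the expectation of every polynomial of degree at most three. The weights of $t_1$ and $t_2$ are positive multiples of $t_2-t$ and $t-t_1$, so they are nonnegative. Since $t^2=o(\sigma^2)$, $t=o(j)$ and $j=o(k)$, the weights of $-j$ and $k$ are, respectively,

$$\frac{\mathbb E[(X-t_1)(X-t_2)(k-X)]}{(j+t_1)(j+t_2)(k+j)}\sim\nu\delta,\qquad\frac{\mathbb E[(X-t_1)(X-t_2)(X+j)]}{(k-t_1)(k-t_2)(k+j)}\sim\nu\delta\Big(\frac jK\Big)^3.$$

For small $\eta$, the four weights thus define a law for $L-\mu$ with $L\in\{0,\dots,K\}$. The resulting inputs are three-wise independent.

*The voltage moments.* Call a bin a volley if $L_p=K_p$ for some pool. The Lemma applies with $\beta=\eta^{3/2}$, so the response is tame. Dips in both pools coincide with probability $O(\delta^2)$, and hence

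$$\mathbb E[(H\zeta)^3;\text{ordinary}]=-\delta\sum_p\nu_p(\eta j_pH_p)^3+o(\delta\eta^{3/2}).$$

Under weak coupling, set $W_p=w_p\eta K_p$ and $\phi_p=(1-e^{-W_p})/W_p<1$. Given a volley of pool $p$ alone, the conductance that this pool delivers tends to $W_p$ in probability, and all other conductances in the bin tend to zero. The formula for $D$ in S1 Appendix gives

$$D\longrightarrow(R_p-m)(1-e^{-W_p})=H_p\eta K_p\phi_p.$$

Simultaneous volleys have probability $O(\eta^3\delta^2)$. Since $D$ is bounded,

$$\mathbb E[D^3;\text{volley}]=\delta\sum_p\nu_p(\eta j_pH_p)^3\phi_p^3+o(\delta\eta^{3/2}).$$

Under strong coupling, volleys have probability $o(\delta\eta^{3/2})$, so the same formula holds with $\phi_p=0$. In both regimes, Eq. (14) gives

$$\eta^{-3/2}\,\mathbb Ex^3\longrightarrow-\frac{2\sqrt{2\lambda}}3\sum_{p\in\{{\rm e},{\rm i}\}}\frac{(1-\phi_p^3)\,U_p^3}{\sqrt{\nu_p}}.$$

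Since $U_{\rm e}>0>U_{\rm i}$, this limit takes every real value as $\nu_{\rm e}$ and $\nu_{\rm i}$ vary. By Theorem 3(ii), the limit variance is $U_{\rm e}^2+U_{\rm i}^2$ for all of these choices. ∎

### S8 Appendix. Proof of Theorem 5

We adapt a classical construction of pairwise independent variables [9,16]. Fix a large $\kappa$. Give every pool $K=\kappa/\eta$ inputs, so that $r_p=\Lambda_p/\kappa$.

*The inputs.* Cut time into blocks of length one, with a uniform offset. For each pool, fix a measurable map $\Psi_p$ from $[0,1]$ to spike configurations in a block. We choose it to carry the uniform law to the Poisson law, and to give the empty configuration on $[0,e^{-r_p}]$. Divide $[0,1]$ into $K$ equal cells.

Independently, mark each block with probability $1/K$, using one mark for all pools. In an unmarked block, the inputs of a pool receive the $K$ cells in uniformly random order. In a marked block, they all receive the same uniformly chosen cell. Given the mark, these choices are independent across pools. Each input then applies $\Psi_p$ to an independent uniform point of its cell.

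Any two inputs receive any given ordered pair of cells with probability $1/K^2$. The inputs are therefore pairwise independent.

*Unmarked blocks.* Let $\hat x$ be the response when every marked block is replaced by an independent unmarked one. For a fixed interval within a block, let $\psi(z)$ count the spikes of $\Psi_p(z)$ in it, and let $\psi_K$ be the average of $\psi$ on each cell. In an unmarked block, the pooled count has the Poisson mean and variance $K\int_0^1(\psi-\psi_K)^2$. This is $o(K)$ and is at most the Poisson variance. By Eq. (10) and dominated convergence, $\|\hat x_a\|_2=o(\sqrt\eta)$ at every fixed phase of a block, with a uniform bound $O(\sqrt\eta)$.

*The common signal.* Write $m$ for the common value of $m_a$. Let $\bar x$ be the stationary solution of $\dot{\bar x}=-\lambda\bar x$ in unmarked blocks and $\dot{\bar x}=-\bar x-m$ in marked blocks. Then $\bar x$ lies between $0$ and $-m$, and $\mathbb E|\bar x|=O(1/K)$. In the second half of a marked block, $|\bar x|\ge|m|(1-e^{-1/2})$. Hence $\operatorname{Var}\bar x\ge c/K$ for large $K$, where $c>0$ does not depend on $\kappa$.

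*The residual.* Let $g_a=x_a-\bar x$, and measure time $t\in[0,1]$ from the start of a block. In an unmarked block,

$$g_a(t)=Y_ag_a(0)+(Y_a-e^{-\lambda t})\bar x(0)+\hat x_a(t)-Y_a\hat x_a(0),$$

where $Y_a\le e^{-t}$ and $\|Y_a-e^{-\lambda t}\|_2=o(\sqrt\eta)$. In a marked block without spikes, $g_a(t)=e^{-t}g_a(0)$. A block is marked and contains spikes with probability at most $K^{-1}\sum_p(r_p+1/K)$, and $|g_a|\le\Delta$ always. Therefore

$$\|g_a(t)\|_2\le e^{-t}\|g_a(0)\|_2+\Delta\sqrt{\frac{\sum_p\Lambda_p}{\kappa K}}+o(\sqrt\eta).$$

Take $t=1$ and use stationarity at block ends, then average over the phase. This gives

$$\limsup_{\eta\to0}K\,\mathbb Eg_a^2\le\frac{9\Delta^2}{\kappa}\sum_p\Lambda_p.$$

For large $\kappa$, every $x_a$ thus equals the common signal $\bar x$ up to an arbitrarily small fraction of its standard deviation. All correlations then exceed $1-\varepsilon$ for small $\eta$. The variances are bounded below by a positive multiple of $1/K=\eta/\kappa$, and they are $O(\eta)$ by Eq. (10). ∎

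## References

1. Becker LA, Baccelli F, Taillefumier T. Subthreshold moment analysis of neuronal populations driven by synchronous synaptic inputs. arXiv:2503.13702; 2025.
2. Becker LA, Li B, Priebe NJ, Seidemann E, Taillefumier T. Exact analysis of the subthreshold variability for conductance-based neuronal models with synchronous synaptic inputs. Phys Rev X. 2024;14:011021.
3. Rosenbaum R, Trousdale J, Josić K. Pooling and correlated neural activity. Front Comput Neurosci. 2010;4:9.
4. Renart A, de la Rocha J, Bartho P, Hollender L, Parga N, Reyes A, Harris KD. The asynchronous state in cortical circuits. Science. 2010;327:587–590.
5. Kuhn A, Aertsen A, Rotter S. Higher-order statistics of input ensembles and the response of simple model neurons. Neural Comput. 2003;15:67–101.
6. Reimer ICG, Staude B, Boucsein C, Rotter S. A new method to infer higher-order spike correlations from membrane potentials. J Comput Neurosci. 2013;35:169–186.
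7. Zhu V, Ocker GK, Rosenbaum R. Empirical scaling laws in balanced networks with conductance-based synapses. arXiv:2605.12404; 2026.
8. Benjamini I, Gurel-Gurevich O, Peled R. On K-wise independent distributions and Boolean functions. arXiv:1201.3261; 2012.
9. Janson S. Some pairwise independent sequences for which the central limit theorem fails. Stochastics. 1988;23:439–448.
10. Berman A, Shaked-Monderer N. Completely Positive Matrices. World Scientific; 2003.
11. Okun M, Lampl I. Instantaneous correlation of excitation and inhibition during ongoing and sensory-evoked activities. Nat Neurosci. 2008;11:535–537.
12. Rosenthal HP. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. Israel J Math. 1970;8:273–303.
13. Massart P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann Probab. 1990;18:1269–1283.
14. Boman EG, Chen D, Parekh O, Toledo S. On factor width and symmetric H-matrices. Linear Algebra Appl. 2005;405:239–248.
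15. Prékopa A. The discrete moment problem and linear programming. Discrete Appl Math. 1990;27:235–254.
16. Joffe A. On a sequence of almost deterministic pairwise independent random variables. Proc Amer Math Soc. 1971;29:381–382.
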